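\documentclass[a4paper,11pt,oneside]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=60pt]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\Null}{\mathcal{N}}

\begin{document}

\begin{center}
{\Large \bfseries Log-Linear Autoregressive Conditional Duration Model \\ with Independently Inserted Split Transactions: \\ Nonparametric Identification and Root-$n$ Estimation}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent
\textbf{Abstract:}
Trade durations mix waiting times between orders with latencies between the pieces of a split order. The two are usually separated by a threshold or by parametric distributions. We show that serial dependence can replace both. In our model, regular durations are recorded exactly and follow a first-order log-linear duration model with an unknown innovation distribution and an unknown news impact function. Independent latencies with an unknown distribution are inserted according to an unknown stationary ergodic pattern, independent of the durations. Under moment and nondegeneracy conditions, the unlabeled data identify the law of the regular process, the latency distribution, and the law of the pattern, however much the two distributions overlap. Under mixing, and if the two mean log durations differ, an instrumental variable estimator of the share of split transactions is $\sqrt{n}$-consistent and asymptotically normal. When trades are split independently with a static probability, we also prove identification for general Markov state dynamics of infinite rank with a square-integrable transition density, which allows for discrete durations.
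\\

\noindent
\textbf{Keywords:}
Trade Durations, Split Transactions, Autoregressive Conditional Duration Model, Nonparametric Mixture, Identification, Instrumental Variables.
\\

\noindent
\textbf{JEL Codes:}
C14, C22, C41, C58.

\section{Introduction}
\label{sec:intro}

The times between consecutive trades are a basic measure of market activity. They cluster, and the standard description of this clustering is the autoregressive conditional duration (ACD) model of \cite{Engle1998}, in which a duration is a time-varying scale multiplied by an innovation.

The model is meant for arrivals of orders, but the data record executions. One order is often executed in several pieces, known as split transactions. We call the time between two pieces of the same order a \emph{latency} and any other duration a \emph{regular duration}. Timestamps do not say which is which. The usual remedy is to merge trades that are closer than some threshold. This merges unrelated orders below the threshold and retains latencies above it.

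\cite{Blasques2018} address the first of these errors. They round durations down to centiseconds and fit a zero-inflated negative binomial model, which attributes between 53 and 75 percent of all durations in their data to split transactions. The estimate assumes that every latency is shorter than a centisecond and that the negative binomial shape extrapolates correctly to zero. In their discussion, they propose a mixture of two non-trivial processes that would need no rounding. They leave it for future research and caution that its asymptotic theory may be hard to verify.

The main obstacle is identification. A mixture of two unknown distributions can be decomposed in infinitely many ways, so a reported share of split transactions may only reflect the chosen parametric families. In addition, if the ACD recursion is driven by orders and not by executions, its state depends on the whole history of unobserved labels and cannot be computed from the data.

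We solve this problem for first-order log-linear dynamics, a class that contains the logarithmic ACD models, score-driven scale models with the exponential link, and the stochastic conditional duration model. We take the latencies to be independent and identically distributed, and the splitting pattern to be independent of the durations. We specify neither the innovation distribution, nor the news impact function, nor the latency distribution, nor the law of the pattern. Under the moment and nondegeneracy conditions of Section \ref{sec:model}, Theorem \ref{th:ident} shows that the laws of all three latent processes are identified. This holds even if latencies and regular durations have the same marginal distribution. Under mixing, and if their mean logarithms differ, Theorem \ref{th:normal} shows that the share of split transactions can be estimated at the parametric rate. Theorem \ref{th:general} treats independent splitting with a static probability. There, log-linearity can be replaced by a smoothness and a rank condition on a general Markov state, and the durations may be discrete.

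The idea behind the first two theorems is geometric. Let $(x_1,x_2)$ be two consecutive log durations and let $\phi$ be the autoregressive coefficient. A shift in the log scale moves this point in the direction $(1,\phi)$ if both durations are regular, $(1,0)$ if only the first is, and $(0,1)$ if only the second is. A polynomial can be made to grow faster along one of these directions than along the other two. Its leading term then singles out one configuration of the labels, whatever its probability is. We show that all lower-order terms can be cancelled exactly, which gives moment conditions that use the entire sample.

Section \ref{sec:lit} reviews related work and Section \ref{sec:model} defines the model. Section \ref{sec:theory} gives the main results and Section \ref{sec:static} treats a static probability of splitting. Section \ref{sec:disc} discusses limitations and Section \ref{sec:conclusion} concludes. All proofs are in Technical Appendix \ref{app:proofs}.

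\section{Literature Review}
\label{sec:lit}

Our results connect two strands of the literature: duration models for transaction data and the identification of mixtures with unknown components.

\subsection{Duration Models with Split Transactions}

\cite{Engle1998} remove zero durations. \cite{Grammig2002} merge trades within one second whose prices are monotone, and \cite{Bauwens2006} replaces zeros by a small constant. Parametric mixtures were studied by \cite{DeLuca2009}, who use exponential components with time-varying weights, and by \cite{Li2019}, who use inverse Gaussian regimes.

The closest model to ours is that of \cite{Gingras2020}, who classify durations probabilistically as cluster or regular durations within a Bayesian stochastic conditional duration model. They attribute identification to a very tight distribution of cluster durations and to shrinkage of the regular density toward the exponential one. We use neither device. To our knowledge, no identification or convergence rate result is available when both distributions and the splitting pattern are unknown.

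\subsection{Nonparametric Mixture Models}

Mixtures with unknown components can be identified from conditionally independent measurements \citep{Hall2003,Allman2009}, from a finite hidden Markov structure \citep{Gassiat2016}, or from observed covariates that shift the components \citep{Kitamura2018}. \cite{Gassiat2020} identify hidden Markov models with a general state space and a single additive noise distribution. \cite{Batu2004} and \cite{Seroussi2012} separate interleaved Markov sources on finite alphabets. These results do not cover our setting, in which the state is continuous and unobserved, it moves only at unobserved times, and the labels need not be Markov.

Several ingredients of our method are borrowed. Looking for functions whose conditional mean vanishes at every value of a latent variable is the functional differencing of \cite{Bonhomme2012}. We use the fact that the dynamics map polynomials to polynomials, as in \cite{Cuchiero2012}, and the resulting triangular systems resemble those of \cite{Hausman1991}. The continuum of instruments follows \cite{Bierens1982} and \cite{Carrasco2000}. The operator representation behind Theorem \ref{th:general} is that of observable operator models \citep{Jaeger2000}.

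\section{Mixture ACD Model}
\label{sec:model}

Let $X_i$ be the observed trade durations and let $U_i=\ln X_i$. If $X_i=0$, we set $U_i$ to a fixed constant. Outside Section \ref{sec:general}, regular durations are positive, so this convention only places an atom in the latency distribution, which is allowed.

\subsection{Regular Durations}

The logarithms $y_j$ of the regular durations follow
\begin{equation}
\label{eq:regular}
y_j = h_j + e_j, \qquad h_{j+1} = \phi h_j + \eta_j, \qquad j\in\mathbb{Z},
\end{equation}
where $h_j=\sum_{k\ge0}\phi^k\eta_{j-1-k}$ is the log scale. The intercept is absorbed in $\eta_j$.

\begin{assumption}[Regular durations]
\label{as:regular}
We have $0<|\phi|<1$. The pairs $(e_j,\eta_j)$ are independent and identically distributed, and $\E[\exp(\varepsilon|e_j|+\varepsilon|\eta_j|)]<\infty$ for some $\varepsilon>0$. The matrix $(\E[y_1^j y_2^k])_{j,k\ge0}$ has infinite rank.
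\end{assumption}

The joint distribution of $(e_j,\eta_j)$ is otherwise unknown. The case $\eta_j=\psi(e_j)$ gives an observation-driven model with news impact function $\psi$. Linear and exponential $\psi$ give the two logarithmic ACD models of \cite{Bauwens2000}. An affine function of the score gives the scale models of \cite{Creal2013} and \cite{Harvey2013}. Independent $e_j$ and $\eta_j$ give the stochastic conditional duration model of \cite{Bauwens2004}. The rank condition excludes independent durations, for which the rank is one. It holds in the standard specifications.

\begin{proposition}[Rank condition]
\label{pr:rank}
Let the other conditions of Assumption \ref{as:regular} hold. The rank condition holds in each of the following cases.
\begin{enumerate}
\item[(i)] The variables $e_j$ and $\eta_j$ are independent and $\eta_j$ is not constant.
\item[(ii)] We have $\phi>0$ and $\eta_j=\psi(e_j)$, where $\psi$ is continuous and strictly increasing and $e_j$ has support $\mathbb{R}$.
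\end{enumerate}
\end{proposition}

Case (ii) includes the score-driven generalized gamma scale model with a positive score coefficient. It also includes bounded scores, for which the scale stays in a bounded set.

\subsection{Split Transactions}

The label $L_i$ equals $1$ if the $i$th duration is regular and $0$ if it is a latency. Regular durations are counted by $N_0=0$ and $N_i-N_{i-1}=L_i$. With $Z_i$ denoting log latencies, we observe only
\begin{equation}
\label{eq:observed}
U_i = L_i\, y_{N_i} + (1-L_i) Z_i, \qquad i\in\mathbb{Z}.
\end{equation}
The recursion \eqref{eq:regular} thus advances once per order. The \emph{share of split transactions} is $\pi=\Prob[L_i=0]$.

\begin{assumption}[Split transactions]
\label{as:split}
The $Z_i$ are independent with a common distribution $H$, and $\E[\exp(\varepsilon|Z_i|)]<\infty$ for some $\varepsilon>0$. The sequence $(L_i)$ is stationary and ergodic, with $\pi>0$ and $\Prob[L_1=L_2=L_3=L_4=1]>0$. The sequences $(e_j,\eta_j)$, $(Z_i)$, and $(L_i)$ are mutually independent.
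\end{assumption}

The process $(U_i)$ is then stationary. The numbers of pieces of successive orders may be serially dependent and need not follow any parametric family. This matters because \cite{Blasques2018} find that the probability of a split transaction varies strongly over time. Their update of this probability does not depend on the length of a positive duration, which is in keeping with an autonomous pattern.

\section{Estimation and Asymptotic Properties}
\label{sec:theory}

\subsection{Moment Conditions}

Consider real polynomials in $(x_1,x_2)$, with degree meaning total degree, and define
\begin{equation*}
\Null = \left\{ F : \E[F(U_1,U_2) \mid U_{-1},U_0] = 0 \right\}.
\end{equation*}
This linear space is determined by the law of four consecutive observations. Write
\begin{equation*}
z = x_2-\phi x_1, \qquad m=\E[y_j], \qquad \mu_k=\E[Z_i^k].
\end{equation*}
Each row of Table \ref{tab:iv} defines a family of instrumental variable regressions indexed by an integer $r$. The control variables are the monomials of degree below $2r$.

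\begin{table}[h]
\begin{center}
\caption{The instrumental variable regressions.}
\label{tab:iv}
\begin{tabular}{llll}
\toprule
Target $\theta^*$ & Response $F_r$ & Regressor $D_r$ & Admissible $r$ \\
\midrule
$\phi$ & $x_1^{r-1}x_2^{r+1}$ & $(x_1x_2)^r$ & $r\ge2$ \\
$(1-\phi)m$ & $(x_1x_2)^r z$ & $(x_1x_2)^r$ & $r\ge2$ \\
$\mu_k$, $k\ge1$ & $(x_1z)^r x_2^k$ & $(x_1z)^r$ & $r\ge k+1$ \\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\begin{proposition}[Moment conditions]
\label{pr:moments}
Let Assumptions \ref{as:regular} and \ref{as:split} hold. Fix a row of Table \ref{tab:iv} and an admissible $r$, and let $Q$ range over the polynomials of degree below $2r$.
\begin{enumerate}
\item[(i)] There is no $Q$ with $D_r-Q\in\Null$.
\item[(ii)] If $F_r-\theta D_r-Q\in\Null$ for some $Q$, then $\theta=\theta^*$.
\item[(iii)] If $r$ is sufficiently large, then $F_r-\theta^* D_r-Q\in\Null$ for some $Q$.
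\end{enumerate}
\end{proposition}

\subsection{Identification}

\begin{theorem}[Identification]
\label{th:ident}
Among all models satisfying Assumptions \ref{as:regular} and \ref{as:split}, the law of $(U_i)$ determines $\phi$, the latency distribution $H$, the law of the process $(y_j)$, and the law of the process $(L_i)$. In particular, it determines $\pi$.

The law of four consecutive observations already determines $\phi$, $H$, and the law of $(y_j)$. It also determines $\pi$ if the distribution of $y_j$ differs from $H$.
\end{theorem}

The theorem does not require the two distributions to have different supports, tails, or shapes. It also does not require the scale to become arbitrarily large. One identified quantity is the \emph{split ratio} below a threshold $u$,
\begin{equation}
\label{eq:ratio}
\Prob[L_i=0\mid U_i<u] = \frac{\pi H((-\infty,u))}{\Prob[U_i<u]},
\end{equation}
which \cite{Blasques2018} estimate parametrically at one centisecond.

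\subsection{Consistency and Asymptotic Normality}

Given $U_1,\dots,U_n$, put $V_i=(U_{i-1},U_i)$ and define the semi-inner product
\begin{equation*}
\langle F,G\rangle_n = \frac{1}{(n-3)^2}\sum_{i=2}^{n-2}\sum_{j=2}^{n-2} F(U_{i+1},U_{i+2})\,G(U_{j+1},U_{j+2}) \exp\left(-\tfrac12|V_i-V_j|^2\right),
\end{equation*}
with seminorm $\|\cdot\|_n$. For a row of Table \ref{tab:iv}, start from the smallest admissible $r$ and proceed as follows.
\begin{enumerate}
\item Go through the monomials of degree below $2r$ in a fixed order. Retain a monomial if its $\|\cdot\|_n$-distance from the span of those already retained exceeds $n^{-1/4}$.
\item Regress $F_r$ on $D_r$ and the retained monomials by least squares in $\|\cdot\|_n$.
\item If the residual has seminorm at most $n^{-1/4}$, report the coefficient of $D_r$. Otherwise, increase $r$ by one and repeat.
\end{enumerate}
The first row gives $\hat\phi$. The other rows, with $\hat\phi$ in place of $\phi$ in $z$, give $(1-\hat\phi)\hat m$ and $\hat\mu_k$. Since $\E[U_i]=(1-\pi)m+\pi\mu_1$, we set
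\begin{equation*}
\hat\pi = \frac{\hat m-\bar U}{\hat m-\hat\mu_1},
\end{equation*}
where $\bar U$ is the sample mean. An estimate is set to zero if a regression is singular, a denominator vanishes, or $r$ exceeds $n$.

\begin{assumption}[Mixing]
\label{as:mixing}
The strong mixing coefficients of $(L_i)$ satisfy $\alpha_L(k)=O(k^{-1-\delta})$ for some $\delta>0$, and those of $(y_j)$ decay geometrically.
\end{assumption}

The second condition holds if $\eta_j$ has a density. Indeed, $(h_j)$ is then geometrically mixing \citep{Mokkadem1988}, and the past affects $y_k,y_{k+1},\dots$ only through $h_k$.

\begin{theorem}[Asymptotic normality]
\label{th:normal}
Let Assumptions \ref{as:regular}--\ref{as:mixing} hold and let $m\ne\mu_1$. For every fixed $K$, there is a finite, possibly singular, matrix $\Sigma$ such that
\begin{equation*}
\sqrt{n}\left(\hat\pi-\pi,\ \hat\phi-\phi,\ \hat m-m,\ \hat\mu_1-\mu_1,\ \dots,\ \hat\mu_K-\mu_K\right)' \stackrel{d}{\to} N(0,\Sigma) \quad\text{as}\quad n\to\infty.
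\end{equation*}
\end{theorem}

The condition $m\ne\mu_1$ holds whenever latencies are shorter than regular durations in geometric mean. To estimate $H$ itself, let $\hat H$ minimize, up to an error of $1/n$,
\begin{equation*}
C_n(H') = \sum_{k\ge1}2^{-k}\min\left\{1,\ \left|\int u^k\,H'(du)-\hat\mu_k\right|\right\}
\end{equation*}
over the finitely supported distributions $H'$ with rational atoms and weights.

\begin{corollary}[Consistency for the latency distribution]
\label{co:latency}
Under the conditions of Theorem \ref{th:normal}, $\hat H$ converges weakly to $H$ in probability. The plug-in estimator of \eqref{eq:ratio} is consistent at every $u$ with $H(\{u\})=0$ and $\Prob[U_i<u]>0$.
\end{corollary}

\section{Static Probability of Split Transactions}
\label{sec:static}

In this section, the labels are independent and identically distributed. This corresponds to the static inflation parameter in the asymptotic theory of \cite{Blasques2018}.

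\subsection{Closed-Form Estimator}

The share of split transactions is now the difference of two slopes.

\begin{proposition}[Two regressions]
\label{pr:static}
Let Assumptions \ref{as:regular} and \ref{as:split} hold with independent labels. There are unique constants $\lambda,\gamma,c_0,c_1,c_2$ such that
\begin{equation*}
\begin{aligned}
\E[U_2-\lambda U_1-c_0 \mid U_{-1},U_0] &= 0, \\
\E[U_1U_2-\gamma U_1^2-c_1U_1-c_2 \mid U_{-1},U_0] &= 0.
\end{aligned}
\end{equation*}
They satisfy $\pi=\lambda-\gamma$ and $\phi=\gamma/(1-\pi)$. Under Assumption \ref{as:mixing}, the estimators of $\pi$ and $\phi$ obtained by least squares in $\|\cdot\|_n$ are $\sqrt{n}$-consistent and asymptotically normal, even if $m=\mu_1$.
\end{proposition}

\subsection{General Dynamics and Discrete Durations}
\label{sec:general}

We now drop \eqref{eq:regular} and all moment conditions. We call $(y_j)$ a \emph{smooth state process} if there is a state $s_j$, with values in a Polish space, such that
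\begin{itemize}
\item the process $(y_j,s_j)$ is stationary,
\item given $s_j$ and all earlier variables, the law of $(y_j,s_{j+1})$ depends only on $s_j$, and
\item for some $\ell\ge1$, the law of $(s_0,s_\ell)$ has a square-integrable density with respect to the product of its marginals.
\end{itemize}
The \emph{rank} of the process is the rank of the bilinear form $(F,G)\mapsto\E[FG]$. Here $F$ ranges over the span of finite products of bounded functions of $y_0,y_{-1},\dots$, and $G$ over the corresponding span for $y_1,y_2,\dots$.

\begin{theorem}[Identification under general dynamics]
\label{th:general}
Consider the models \eqref{eq:observed} in which $(y_j)$ is a smooth state process, the $Z_i$ are independent with an arbitrary common distribution $H$, the $L_i$ are independent with a common $\pi\in[0,1)$, and the three sequences are independent. Suppose that $(y_j)$ has infinite rank. Then every such model with the same law of $(U_i)$ has the same $\pi$, the same measure $\pi H$, and the same law of $(y_j)$.

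If the state takes finitely many values and $\pi>0$, then $\pi$ is not identified in this class.
\end{theorem}

The reason is that a latency leaves the state unchanged, whereas regular durations smooth it. The transition operator per trade is therefore $\pi$ times the identity plus an operator with a compact power, and $\pi$ is its essential spectrum.

As an example, let the $y_j$ be conditionally independent given a Gaussian first-order autoregression $(s_j)$ with coefficient $0<|\phi|<1$. Let the conditional distribution of $y_j$ be any function of $s_j$ that is not almost surely constant. We check in the appendix that this is a smooth state process of infinite rank. The example includes negative binomial durations with scale $\exp(s_j)$ and continuous durations with that scale rounded down to any precision.

\section{Discussion}
\label{sec:disc}

\subsection{Role of the Assumptions}

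Some dependence is necessary. If both the regular durations and the labels are independent, then so are the $U_i$, and every decomposition of their distribution fits the data. Note also that Theorem \ref{th:ident} identifies the law of the regular durations and not that of $(e_j,\eta_j)$. The latter is not determined even when the labels are observed, as a Gaussian ARMA(1,1) process can have several representations \eqref{eq:regular}.

Theorem \ref{th:normal} is a pointwise result. We claim neither uniformity over the model nor efficiency. High-degree polynomials may give the estimator a large variance, and we have not studied its finite-sample performance. Theorem \ref{th:general} gives no rate of convergence.

\subsection{Other Mixture Models}

Theorems \ref{th:ident} and \ref{th:normal} treat regular durations as exactly recorded and stationary. They do not cover rounding, diurnal patterns, the linear ACD recursion, or higher-order dynamics. In particular, our model is an alternative to the discrete score-driven model of \cite{Blasques2018} and does not nest it. All our results assume that the executions of different orders do not overlap in time and that splitting is independent of market activity. Relaxing this independence seems to us the most useful next step.

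\section{Conclusion}
\label{sec:conclusion}

We study trade durations generated by a mixture of two non-trivial processes with unobserved labels. The paper makes three contributions.
\begin{enumerate}
\item For first-order log-linear dynamics and independently inserted latencies satisfying Assumptions \ref{as:regular} and \ref{as:split}, we identify the regular process, the latency distribution, and the splitting pattern, with no threshold and no parametric distribution.
\item Under mixing and distinct mean log durations, we estimate the share of split transactions, the persistence, and the moments of the log latency at the rate $\sqrt{n}$.
\item For independent splitting with a static probability, we extend identification to all smooth state processes of infinite rank, including discrete ones.
\end{enumerate}
Under these conditions, the share of split transactions is a feature of the data that does not depend on a choice of distributions, so parametric estimates of it can be checked.

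\begin{thebibliography}{99}

\bibitem[{Allman et~al.(2009)}]{Allman2009}
Allman ES, Matias C, Rhodes JA (2009). ``Identifiability of Parameters in Latent Structure Models with Many Observed Variables.'' \emph{The Annals of Statistics}, \textbf{37}(6A), 3099--3132.

\bibitem[{Batu et~al.(2004)}]{Batu2004}
Batu T, Guha S, Kannan S (2004). ``Inferring Mixtures of Markov Chains.'' In \emph{Learning Theory (COLT 2004)}, 186--199. Springer.

\bibitem[{Bauwens(2006)}]{Bauwens2006}
Bauwens L (2006). ``Econometric Analysis of Intra-Daily Trading Activity on the Tokyo Stock Exchange.'' \emph{Monetary and Economic Studies}, \textbf{24}(1), 1--24.

\bibitem[{Bauwens and Giot(2000)}]{Bauwens2000}
Bauwens L, Giot P (2000). ``The Logarithmic ACD Model: An Application to the Bid-Ask Quote Process of Three NYSE Stocks.'' \emph{Annales d'\'Economie et de Statistique}, \textbf{60}, 117--149.

\bibitem[{Bauwens and Veredas(2004)}]{Bauwens2004}
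Bauwens L, Veredas D (2004). ``The Stochastic Conditional Duration Model: A Latent Variable Model for the Analysis of Financial Durations.'' \emph{Journal of Econometrics}, \textbf{119}(2), 381--412.

\bibitem[{Bierens(1982)}]{Bierens1982}
Bierens HJ (1982). ``Consistent Model Specification Tests.'' \emph{Journal of Econometrics}, \textbf{20}(1), 105--134.

\bibitem[{Blasques et~al.(2018)}]{Blasques2018}
Blasques F, Hol\'y V, Tomanov\'a P (2018). ``Zero-Inflated Autoregressive Conditional Duration Model for Discrete Trade Durations with Excessive Zeros.'' arXiv:1812.07318, revised version.

\bibitem[{Bonhomme(2012)}]{Bonhomme2012}
Bonhomme S (2012). ``Functional Differencing.'' \emph{Econometrica}, \textbf{80}(4), 1337--1385.

\bibitem[{Carrasco and Florens(2000)}]{Carrasco2000}
Carrasco M, Florens JP (2000). ``Generalization of GMM to a Continuum of Moment Conditions.'' \emph{Econometric Theory}, \textbf{16}(6), 797--834.

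\bibitem[{Creal et~al.(2013)}]{Creal2013}
Creal D, Koopman SJ, Lucas A (2013). ``Generalized Autoregressive Score Models with Applications.'' \emph{Journal of Applied Econometrics}, \textbf{28}(5), 777--795.

\bibitem[{Cuchiero et~al.(2012)}]{Cuchiero2012}
Cuchiero C, Keller-Ressel M, Teichmann J (2012). ``Polynomial Processes and Their Applications to Mathematical Finance.'' \emph{Finance and Stochastics}, \textbf{16}(4), 711--740.

\bibitem[{Davydov(1968)}]{Davydov1968}
Davydov YA (1968). ``Convergence of Distributions Generated by Stationary Stochastic Processes.'' \emph{Theory of Probability and Its Applications}, \textbf{13}(4), 691--696.

\bibitem[{De~Luca and Gallo(2009)}]{DeLuca2009}
De Luca G, Gallo GM (2009). ``Time-Varying Mixing Weights in Mixture Autoregressive Conditional Duration Models.'' \emph{Econometric Reviews}, \textbf{28}(1--3), 102--120.

\bibitem[{Dunford and Schwartz(1958)}]{Dunford1958}
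Dunford N, Schwartz JT (1958). \emph{Linear Operators, Part I: General Theory}. Interscience, New York.

\bibitem[{Engle and Russell(1998)}]{Engle1998}
Engle RF, Russell JR (1998). ``Autoregressive Conditional Duration: A New Model for Irregularly Spaced Transaction Data.'' \emph{Econometrica}, \textbf{66}(5), 1127--1162.

\bibitem[{Gassiat et~al.(2016)}]{Gassiat2016}
Gassiat E, Cleynen A, Robin S (2016). ``Inference in Finite State Space Non Parametric Hidden Markov Models and Applications.'' \emph{Statistics and Computing}, \textbf{26}, 61--71.

\bibitem[{Gassiat et~al.(2020)}]{Gassiat2020}
Gassiat E, Le Corff S, Leh\'ericy L (2020). ``Identifiability and Consistent Estimation of Nonparametric Translation Hidden Markov Models with General State Space.'' \emph{Journal of Machine Learning Research}, \textbf{21}(115), 1--40.

\bibitem[{Gingras and McCausland(2020)}]{Gingras2020}
Gingras S, McCausland WJ (2020). ``A Flexible Stochastic Conditional Duration Model.'' arXiv:2005.09166.

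\bibitem[{Grammig and Wellner(2002)}]{Grammig2002}
Grammig J, Wellner M (2002). ``Modeling the Interdependence of Volatility and Inter-Transaction Duration Processes.'' \emph{Journal of Econometrics}, \textbf{106}(2), 369--400.

\bibitem[{Hall and Zhou(2003)}]{Hall2003}
Hall P, Zhou XH (2003). ``Nonparametric Estimation of Component Distributions in a Multivariate Mixture.'' \emph{The Annals of Statistics}, \textbf{31}(1), 201--224.

\bibitem[{Harvey(2013)}]{Harvey2013}
Harvey AC (2013). \emph{Dynamic Models for Volatility and Heavy Tails}. Cambridge University Press, New York.

\bibitem[{Hausman et~al.(1991)}]{Hausman1991}
Hausman JA, Newey WK, Ichimura H, Powell JL (1991). ``Identification and Estimation of Polynomial Errors-in-Variables Models.'' \emph{Journal of Econometrics}, \textbf{50}(3), 273--295.

\bibitem[{Ibragimov(1962)}]{Ibragimov1962}
Ibragimov IA (1962). ``Some Limit Theorems for Stationary Processes.'' \emph{Theory of Probability and Its Applications}, \textbf{7}(4), 349--382.

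\bibitem[{Jaeger(2000)}]{Jaeger2000}
Jaeger H (2000). ``Observable Operator Models for Discrete Stochastic Time Series.'' \emph{Neural Computation}, \textbf{12}(6), 1371--1398.

\bibitem[{Kitamura and Laage(2018)}]{Kitamura2018}
Kitamura Y, Laage L (2018). ``Nonparametric Analysis of Finite Mixtures.'' arXiv:1811.02727.

\bibitem[{Li et~al.(2019)}]{Li2019}
Li Z, Xing H, Chen X (2019). ``A Multifactor Regime-Switching Model for Inter-Trade Durations in the Limit Order Market.'' arXiv:1912.00764.

\bibitem[{Mokkadem(1988)}]{Mokkadem1988}
Mokkadem A (1988). ``Mixing Properties of ARMA Processes.'' \emph{Stochastic Processes and Their Applications}, \textbf{29}(2), 309--315.

\bibitem[{Seroussi et~al.(2012)}]{Seroussi2012}
Seroussi G, Szpankowski W, Weinberger MJ (2012). ``Deinterleaving Finite Memory Processes via Penalized Maximum Likelihood.'' \emph{IEEE Transactions on Information Theory}, \textbf{58}(12), 7094--7109.

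\end{thebibliography}

\appendix

\section{Proofs of Identification and Asymptotic Properties}
\label{app:proofs}

We use two standard facts. First, if $\xi$ has all moments, the map $P\mapsto\E[P(\cdot+\xi)]$ is a bijection of the univariate polynomials that preserves the degree and the leading coefficient. Second, a finite signed measure with an exponential moment is determined by its moments, and polynomials are dense in $L^2$ of a probability measure with an exponential moment. Under Assumption \ref{as:regular}, $h_j$ and $y_j$ have exponential moments, since Jensen's inequality gives $\E[\exp(\varepsilon|h_j|)]\le\prod_{k\ge0}\E[\exp(\varepsilon|\eta_0|)]^{|\phi|^k}$.

For univariate polynomials $f$ and $P$, put
\begin{equation*}
\beta(f,P)=\E[f(y_0)P(h_1)].
\end{equation*}
Since $e_1$ is independent of $(y_0,h_1)$, the first fact shows that the rank condition holds if and only if $\beta$ has infinite rank.

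\medskip

\noindent \textit{Proof of Proposition \ref{pr:rank}:}

(i) We have $\beta(f,P)=\E[\tilde f(h_0)\tilde P(h_0)]$, where $\tilde f(h)=\E[f(h+e_0)]$ and $\tilde P(h)=\E[P(\phi h+\eta_0)]$. Both maps are bijections of the polynomials, so it suffices that $h_0$ has infinite support. If its support had $J<\infty$ points, that of $h_1=\phi h_0+\eta_0$ would have at least $J+1$, contrary to stationarity.

(ii) Suppose that $\beta$ has finite rank. The polynomials $P$ with $\beta(\cdot,P)=0$ then have finite codimension, and by density they satisfy $\E[P(h_1)\mid y_0]=0$. The moment sequences of the measures $\nu_I=\Prob[h_1\in\cdot\,,\ y_0\in I]$, with $I$ an interval, therefore span a finite-dimensional space. Hence the measures $\nu_I$ do so as well.

Suppose that $\psi$ is unbounded above. The variables $h_0$ and $e_0$ are independent and $y_0$ increases in both, so
\begin{equation*}
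\Prob[h_0<-c\mid y_0>t]\le\Prob[h_0<-c], \qquad \Prob[e_0<-c\mid y_0>t]\le\Prob[e_0<-c].
\end{equation*}
If $h_0\ge-c$, $e_0\ge-c$, and $y_0>t$, then $h_1\ge\min\{\phi t/2+\psi(-c),\ \psi(t/2)-\phi c\}$, which tends to infinity with $t$. Thus the laws of $h_1$ given $y_0>t$ are not tight. But the probability measures in a finite-dimensional space form a set that is compact in total variation and hence tight, a contradiction.

Suppose that $\psi$ is bounded above. The support $S$ of $h_0$ is then bounded above. Since $e_0$ has full support, the right endpoint of the support of $\nu_{(-\infty,t]}$ is $\max_{h\in S}\{\phi h+\psi(t-h)\}$. The maximum is attained because the expression tends to $-\infty$ with $h$. It is therefore strictly increasing in $t$. Measures with distinct right endpoints are linearly independent, again a contradiction. \qed

\medskip

From here through the proof of Proposition \ref{pr:static}, Assumptions \ref{as:regular} and \ref{as:split} are in force. We call a univariate polynomial $f$ \emph{centered} if $\E[f(Z_i)]=0$.

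\begin{lemma}
\label{le:relevance}
For every nonzero polynomial $P$, there are centered $f$ and $g$ with $\E[f(y_{-1})g(y_0)P(h_1)]\ne0$.
\end{lemma}

\begin{proof}
The expectation equals $\beta(f,P_g)$, where $P_g(h)=\E[g(h+e_0)P(\phi h+\eta_0)]$. As $\phi\ne0$, the polynomial $P_g$ has degree $\deg g+\deg P$. Centered polynomials exist in every positive degree, so the $P_g$ form a subspace of finite codimension. The centered $f$ have codimension one. A bilinear form that vanishes on a product of subspaces of finite codimension has finite rank, which is excluded.
\end{proof}

For a bivariate polynomial $F$, define the following polynomials in $t$:
\begin{equation*}
\begin{aligned}
A_{11}F(t)&=\E[F(y_1+t,\ y_2+\phi t)], &\qquad A_{10}F(t)&=\E[F(y_1+t,\ Z_2)],\\
A_{01}F(t)&=\E[F(Z_1,\ y_1+t)], & A_{00}F(t)&=\E[F(Z_1,Z_2)].
\end{aligned}
\end{equation*}
Let $AF=(A_{11}F,A_{10}F,A_{01}F)$, and let $\deg AF$ be the largest degree of its three components. Further, put
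\begin{equation*}
BF=\sum_{l,l'\in\{0,1\}}p_{ll'}A_{ll'}F, \qquad p_{ll'}=\Prob[L_{-1}=L_0=1,\ L_1=l,\ L_2=l'].
\end{equation*}
Clearly $\deg BF\le\deg F$. By assumption, $p_{11}>0$. We also have $p_{10}>0$. Otherwise three consecutive ones would almost surely be followed by ones forever, contradicting ergodicity and $\pi>0$.

With $\zeta=y_2-\phi y_1$, substitution gives
\begin{equation}
\label{eq:leading}
\begin{aligned}
A_{11}(x_1^ax_2^bz^c)&=\phi^b\,\E[\zeta^c]\,t^{a+b}+\cdots,\\
A_{10}(x_1^ax_2^bz^c)&=(-\phi)^c\,\mu_b\,t^{a+c}+\cdots,\\
A_{01}(x_1^ax_2^bz^c)&=\mu_a\,t^{b+c}+\cdots,
\end{aligned}
\end{equation}
where the dots stand for lower powers of $t$ and $\mu_0=1$.

\begin{lemma}
\label{le:null}
If $AF=0$, then $F\in\Null$. If $F\in\Null$, then $BF=0$.
\end{lemma}

\begin{proof}
Let $\mathcal{F}$ be generated by all labels, the $Z_i$ with $i\le0$, and the $(e_j,\eta_j)$ with $j\le0$. The variables $U_{-1}$, $U_0$, and $h_1$ are $\mathcal{F}$-measurable, and
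\begin{equation}
\label{eq:conditional}
\E[F(U_1,U_2)\mid\mathcal{F}]=P_{L_1L_2}(h_1),
\end{equation}
where
\begin{equation*}
\begin{aligned}
P_{11}(h)&=\E[F(h+e_1,\ \phi h+\eta_1+e_2)], &\qquad P_{10}(h)&=\E[F(h+e_1,\ Z_2)],\\
P_{01}(h)&=\E[F(Z_1,\ h+e_1)], & P_{00}(h)&=\E[F(Z_1,Z_2)].
\end{aligned}
\end{equation*}
We have $A_{ll'}F(t)=\E[P_{ll'}(h_1+t)]$. Hence a linear combination of the $P_{ll'}$ vanishes if and only if the same combination of the $A_{ll'}F$ does.

Let $AF=0$. Then $P_{11}=P_{10}=P_{01}=0$. From $P_{10}=0$ we get $\E[F(x,Z_2)]=0$ for all $x$, and so $P_{00}=0$. Thus $F\in\Null$ by \eqref{eq:conditional}.

Let $F\in\Null$ and let $f,g$ be centered. In $\E[f(U_{-1})g(U_0)F(U_1,U_2)]=0$, the label configurations with $L_{-1}=0$ or $L_0=0$ contribute nothing, as they contain an independent factor with mean zero. What remains is
\begin{equation*}
\E\Big[f(y_{-1})g(y_0)\sum_{l,l'}p_{ll'}P_{ll'}(h_1)\Big]=0.
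\end{equation*}
Lemma \ref{le:relevance} gives $\sum_{l,l'}p_{ll'}P_{ll'}=0$, and hence $BF=0$.
\end{proof}

\begin{lemma}
\label{le:completion}
There is $d_0$ such that, whenever $d\ge d_0$ and $\deg AF<d$, some polynomial $Q$ of degree below $d$ satisfies $A(F-Q)=0$.
\end{lemma}

\begin{proof}
Let $\mathcal{R}$ be the space of triples that lie in the range of $A$ and have degree at most one. Its dimension is at most six. Choose $d_0\ge2$ such that every element of $\mathcal{R}$ is the image of a polynomial of degree below $d_0$.

For $j\ge2$, consider the polynomials $x_1^{j-1}x_2$, $x_1^{j-1}z$, and $x_2^{j-1}z$, each of degree $j$. By \eqref{eq:leading}, the coefficients of $t^j$ in their images under $A$ are $(\phi,0,0)$, $(0,-\phi,0)$, and $(0,0,1)$. These vectors span $\mathbb{R}^3$. Subtracting combinations of the three polynomials for $j=d-1,\dots,2$ in turn, we find $Q_1$ of degree below $d$ with $A(F-Q_1)\in\mathcal{R}$. This triple equals $AQ_2$ for some $Q_2$ of degree below $d_0$. Take $Q=Q_1+Q_2$.
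\end{proof}

\noindent \textit{Proof of Proposition \ref{pr:moments}:}

In the three rows, $F_r-\theta^*D_r$ equals
\begin{equation*}
x_1^{r-1}x_2^rz, \qquad (x_1x_2)^r(z-\E[\zeta]), \qquad (x_1z)^r(x_2^k-\mu_k).
\end{equation*}
By \eqref{eq:leading}, the components of their images under $A$ have degrees at most
\begin{equation*}
(2r-1,\ r,\ r+1), \qquad (2r-1,\ r+1,\ r+1), \qquad (r+k,\ 2r-1,\ r+k).
\end{equation*}
For admissible $r$, all of these are below $2r$. Lemmas \ref{le:completion} and \ref{le:null} give (iii) for $2r\ge d_0$.

By \eqref{eq:leading}, the coefficient of $t^{2r}$ in $BD_r$ is $p_{11}\phi^r$ in the first two rows and $p_{10}(-\phi)^r$ in the third. It is nonzero, whereas $BQ$ and $B(F_r-\theta^*D_r)$ have degree below $2r$. Hence $B(D_r-Q)\ne0$, and $B(F_r-\theta D_r-Q)\ne0$ unless $\theta=\theta^*$. Lemma \ref{le:null} gives (i) and (ii). \qed

\medskip

\noindent \textit{Proof of Theorem \ref{th:ident}:}

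Take two models with the same law of four consecutive observations, and mark the second by primes. They have the same space $\Null$.

\emph{Step 1: Persistence and latencies.} Parts (ii) and (iii) of Proposition \ref{pr:moments} for the first row give $\phi'=\phi$. The form $z$ is thus common to both models, and the third row gives $\mu_k'=\mu_k$ for all $k$. Hence $H'=H$.

\emph{Step 2: Two consecutive regular durations.} We show by induction on $k\ge1$ that the joint moments of $(y_1,\zeta)$ of order $k$ agree. Suppose that all moments of lower order agree, and put
\begin{equation*}
\Delta_j=\E'[y_1^{k-j}\zeta^j]-\E[y_1^{k-j}\zeta^j], \qquad 0\le j\le k.
\end{equation*}
We first prove $\Delta_j=0$ for $j=k,k-1,\dots,1$ in turn. Fix such a $j$, assume that $\Delta_c=0$ for $j<c\le k$, and take $r>k$ with $2r\ge d_0$. Consider
\begin{equation*}
F=(x_1x_2)^r\Big(x_1^{k-j}z^j-\sum_{i=0}^{k-1}b_ix_1^i\Big).
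\end{equation*}
Under $A_{11}$, the first term has degree at most $2r+k-1$, and $(x_1x_2)^rx_1^i$ has degree exactly $2r+i$. We can therefore choose the $b_i$ so that $\deg A_{11}F<2r$. In both models, $A_{10}F$ and $A_{01}F$ have degree at most $r+k<2r$. Lemmas \ref{le:completion} and \ref{le:null} for the first model give $F-Q\in\Null$ with $\deg Q<2r$. Lemma \ref{le:null} for the second model then gives $\deg B'F<2r$. As $p_{11}'>0$, we obtain $\deg A_{11}'F<2r$.

Now expand $F$ in the monomials $x_1^az^c$. The coefficient of $t^{2r}$ in $A_{11}(x_1^az^c)$ is $\binom{a}{2r}\E[y_1^{a-2r}\zeta^c]$ if $a\ge2r$, and zero otherwise. By the induction hypothesis, it can differ between the models only if $a+c=2r+k$. These monomials come from $x_1^{r+k-j}(\phi x_1+z)^rz^j$ and have $c\ge j$. Those with $c>j$ contribute no difference. Comparing the coefficients of $t^{2r}$ in $A_{11}'F$ and $A_{11}F$ gives
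\begin{equation*}
0=\phi^r\binom{2r+k-j}{2r}\Delta_j,
\end{equation*}
so $\Delta_j=0$. Finally, stationarity gives $\E[y_1^k]=\E[(\phi y_1+\zeta)^k]$ in both models. Subtracting yields $\Delta_0=\phi^k\Delta_0$, so $\Delta_0=0$. This completes the induction, and the laws of $(y_1,y_2)$ agree.

\emph{Step 3: The regular process.} Let $M_\ell$ be the moment generating function of $(y_1,\dots,y_\ell)$ near the origin. Given the innovations up to time $\ell-2$, the variables $\exp(uy_{\ell-1}+vy_\ell)$ and $\exp((u+\phi v)y_{\ell-1})$ have conditional means that are deterministic multiples of $\exp((u+\phi v)h_{\ell-1})$. The ratio of the two multiples is $M_2(u,v)/M_1(u+\phi v)$. Therefore
\begin{equation*}
M_\ell(u_1,\dots,u_{\ell-2},u,v)=M_{\ell-1}(u_1,\dots,u_{\ell-2},u+\phi v)\,\frac{M_2(u,v)}{M_1(u+\phi v)},
\end{equation*}
and $M_2$ and $\phi$ determine the law of $(y_j)$. The distribution of $U_i$ is the mixture of that of $y_j$ and $H$ with weights $1-\pi$ and $\pi$. If the two components differ, it determines $\pi$.

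\emph{Step 4: The labels.} Suppose now that the entire laws of $(U_i)$ agree. Fix $\ell$. For $I\subseteq\{1,\dots,\ell\}$, let $w_I$ be the probability that $I$ is exactly the set of regular positions in $\{1,\dots,\ell\}$. Let $I=\{i_1<\dots<i_k\}$ with $k\ge2$.

There are centered $f_1,\dots,f_k$ with $\E[f_1(y_1)\cdots f_k(y_k)]\ne0$. Indeed, take $f_j(x)=x-\mu_1$ for $j\ge3$. Then $\E[f_3(y_3)\cdots f_k(y_k)\mid h_3]$ is a nonzero polynomial in $h_3$, equal to one if $k=2$, and Lemma \ref{le:relevance} provides $f_1$ and $f_2$. By centering,
\begin{equation*}
\E[f_1(U_{i_1})\cdots f_k(U_{i_k})]=w_I\,\E[f_1(y_1)\cdots f_k(y_k)]+\sum_{J\supsetneq I}w_J\,c_J,
\end{equation*}
where the $c_J$ depend only on the $f_j$ and the law of $(y_j)$. Downward induction on $|I|$ gives $w_I'=w_I$ whenever $|I|\ge2$.

In particular, $\E[L_1L_\ell]$ is determined for every $\ell\ge2$. By ergodicity, its Ces\`aro limit is $(1-\pi)^2$, so $\pi$ is determined. The remaining $w_I$ follow from $\sum_{I\ni i}w_I=1-\pi$ and $\sum_Iw_I=1$. \qed

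\begin{lemma}
\label{le:mixing}
Under Assumption \ref{as:mixing}, the strong mixing coefficients of $(U_i)$ satisfy $\alpha_U(k)=O(k^{-1-\delta/2})$.
\end{lemma}

\begin{proof}
Let $\mathcal{G}$ be generated by all labels and latencies. Take events $E_1\in\sigma(U_i,i\le0)$ and $E_2\in\sigma(U_i,i\ge k)$. Given $\mathcal{G}$, they depend on the $y_j$ with $j\le0$ and $j>N_{k-1}$, respectively. Their conditional covariance is thus at most $\alpha_y(N_{k-1}+1)$ in absolute value. The probability $\Prob[E_1\mid\mathcal{G}]$ is a function of $(L_i,Z_i)_{i\le0}$. By stationarity of $(y_j)$, the probability $\Prob[E_2\mid\mathcal{G}]$ is a function of $(L_i,Z_i)_{i\ge k}$. Integrating out the independent latencies, we obtain
\begin{equation*}
\alpha_U(k)\le\E[\alpha_y(N_{k-1}+1)]+4\alpha_L(k).
\end{equation*}
Let $v_k=\Prob[L_1=\dots=L_k=0]$. This sequence decreases to zero, and $v_{3k}\le v_k^2+\alpha_L(k)$. The numbers $a_j=3^{j(1+\delta)}v_{3^j}$ therefore satisfy $a_{j+1}\le3^{1+\delta}(v_{3^j}a_j+C)$ for a constant $C$, and so they are bounded. Hence $v_k=O(k^{-1-\delta})$.

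Divide $\{1,\dots,k-1\}$ into $j=\lceil(\ln k)^2\rceil$ nearly equal blocks. If $N_{k-1}<j$, some block contains no regular duration. Thus
\begin{equation*}
\E[\alpha_y(N_{k-1}+1)]\le\alpha_y(j)+j\,v_{\lfloor(k-1)/j\rfloor}=O(k^{-1-\delta/2}). \qedhere
\end{equation*}
\end{proof}

\noindent \textit{Proof of Theorem \ref{th:normal}:}

We use the following results. Let $(\xi_i)$ be a real stationary sequence with $\E|\xi_i|^p<\infty$ and $\sum_k\alpha(k)^{1-2/p}<\infty$ for some $p>2$. Then $|\mathrm{cov}(\xi_0,\xi_k)|\le C\alpha(k)^{1-2/p}(\E|\xi_0|^p)^{2/p}$ for an absolute constant $C$ \citep{Davydov1968}. Moreover, the centered sample mean multiplied by $\sqrt n$ has a normal, possibly degenerate, limit \citep{Ibragimov1962}. By Lemma \ref{le:mixing}, both results apply, with $p$ large, to any function of four consecutive $U_i$ that has all moments. We call a statistic \emph{asymptotically linear} if it equals the sample mean of such a function plus $o_p(n^{-1/2})$.

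\emph{Step 1: Inner products.} Work in $L^2$ of the standard Gaussian measure on $\mathbb{R}^2$, and let $W_i(s)=\cos(s'V_i)+\sin(s'V_i)$. Then $\langle W_i,W_j\rangle=\exp(-|V_i-V_j|^2/2)$. Define
\begin{equation*}
\Gamma F=\E[F(U_1,U_2)W_0], \qquad \hat\Gamma F=\frac{1}{n-3}\sum_{i=2}^{n-2}F(U_{i+1},U_{i+2})W_i,
\end{equation*}
so that $\langle F,G\rangle_n=\langle\hat\Gamma F,\hat\Gamma G\rangle$. By uniqueness of the Fourier transform, $\Gamma F=0$ if and only if $F\in\Null$. The covariance inequality holds uniformly in $s$ and gives $\E\|\hat\Gamma F-\Gamma F\|^2=O(1/n)$. Consequently,
\begin{equation*}
\langle F,G\rangle_n=\langle\hat\Gamma F,\Gamma G\rangle+\langle\Gamma F,\hat\Gamma G\rangle-\langle\Gamma F,\Gamma G\rangle+O_p(1/n)
\end{equation*}
is asymptotically linear for all fixed $F$ and $G$.

\emph{Step 2: Selection.} Run the procedure in the population, with the seminorm $\|\Gamma F\|$, the true $\phi$ in $z$, and zero in place of $n^{-1/4}$. By Proposition \ref{pr:moments}, every regression is nonsingular, the procedure stops at a finite $r$, and it reports $\theta^*$. It makes finitely many decisions. Each depends on the distance of a vector from the span of linearly independent vectors, which is a locally Lipschitz function of all these vectors.

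For the first row, as long as the earlier decisions agree, each sample distance differs from its population value by $O_p(n^{-1/2})$. The cutoff $n^{-1/4}$ therefore distinguishes zero from positive distances. With probability tending to one, all sample decisions agree with the population decisions. On this event, $\hat\phi$ is a fixed smooth function of finitely many inner products. Hence $\hat\phi$ is asymptotically linear with limit $\phi$.

For the other rows, replacing $\phi$ by $\hat\phi$ changes the coefficients of $F_r$ and $D_r$ by $O_p(n^{-1/2})$, so the same argument applies. With probability tending to one, each estimate is a fixed smooth function of $\hat\phi$ and finitely many inner products of monomials.

\emph{Step 3: Limit distribution.} Since $\phi\ne1$ and $m\ne\mu_1$, Taylor expansion shows that $\hat m$, the $\hat\mu_k$, and $\hat\pi$ are asymptotically linear with the stated limits. The central limit theorem and the Cram\'er--Wold device complete the proof. \qed

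\medskip

\noindent \textit{Proof of Corollary \ref{co:latency}:}

Each $\hat\mu_k$ is consistent, so $C_n(H)\to0$ in probability. Any finite number of moments of $H$ can be approximated by those of the admissible distributions. Hence $C_n(\hat H)\le C_n(H)+1/n$, and every moment of $\hat H$ converges in probability to the corresponding moment of $H$. Every subsequence has a further subsequence along which all moments converge almost surely. As $H$ is determined by its moments, $\hat H$ converges weakly to $H$ along it. This proves the first claim. The second follows from the consistency of $\hat\pi$ and of the empirical frequency of $U_i<u$. \qed

\medskip

\noindent \textit{Proof of Proposition \ref{pr:static}:}

The pair $(L_1,L_2)$ is now independent of $(U_{-1},U_0,h_1)$. Averaging \eqref{eq:conditional} over it shows that $BF=0$ implies $F\in\Null$. With Lemma \ref{le:null}, the two conditions are equivalent. Let $q=1-\pi$. The map $q^{-2}B$ sends $1$, $x_1$, and $x_1^2$ to polynomials of degrees $0$, $1$, and $2$ with leading coefficients $1$, $q$, and $q$. It sends $x_2$ to $(q^2\phi+\pi q)t+\cdots$ and $x_1x_2$ to $q^2\phi t^2+\cdots$. The constants therefore exist and are unique, with $\lambda=\pi+q\phi$ and $\gamma=q\phi$. The regressors are linearly independent modulo $\Null$, so the estimators are smooth functions of the inner products in Step 1 of the proof of Theorem \ref{th:normal}. \qed

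\medskip

\noindent \textit{Proof of Theorem \ref{th:general}:}

On the complex $L^2$ space of the stationary distribution of the state, define for bounded $f$
\begin{equation*}
T_fv(s)=\E[f(y_0)v(s_1)\mid s_0=s], \qquad S_f=c_fI+(1-\pi)T_f, \qquad c_f=\pi\int f\,dH.
\end{equation*}
For a finite, possibly empty, list $u=(f_1,\dots,f_k)$, write $T_u=T_{f_1}\cdots T_{f_k}$ and $S_u=S_{f_1}\cdots S_{f_k}$. Conditioning on the labels gives
\begin{equation*}
\E\prod_{j=1}^kf_j(y_j)=\langle T_u1,1\rangle, \qquad \E\prod_{i=1}^kf_i(U_i)=\langle S_u1,1\rangle.
\end{equation*}
The operators $T_u$ and $S_u$ have the same linear span. The array $\langle S_uS_v1,1\rangle$, indexed by pairs of lists $(u,v)$, therefore has the same rank as $\langle T_uT_v1,1\rangle$, which is infinite.

The kernel of $T_f^\ell$ is bounded by $\sup|f|^\ell$ times the density of $(s_0,s_\ell)$, so $T_f^\ell$ is compact. An operator with a compact power has a countable spectrum that can accumulate only at zero, and each nonzero spectral point has a Riesz projection of finite rank \citep[Section VII.4]{Dunford1958}. The same holds for $S_f$, with $c_f$ in place of zero.

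Mark a second model with the same observed law by primes, and suppose that $c_f\ne c_f'$ for some $f$. For large $|w|$, the function
\begin{equation*}
R_{uv}(w)=\langle S_u(wI-S_f)^{-1}S_v1,1\rangle=\sum_{k\ge0}w^{-k-1}\langle S_uS_f^kS_v1,1\rangle
\end{equation*}
is determined by the observed law. The complement of the union of the two spectra is connected, so $R_{uv}=R_{uv}'$ on all of it. Choose a circle centered at $c_f$, with radius below $|c_f-c_f'|$, that avoids both spectra. Let $\Pi$ be the Riesz projection of $S_f$ for the spectrum outside this circle, and $\Pi'$ that of $S_f'$ for the spectrum inside it. Both have finite rank.

The normalized contour integral of $R_{uv}$ over this circle is $\langle S_u(I-\Pi)S_v1,1\rangle$, and that of $R_{uv}'$ is $\langle S_u'\Pi'S_v'1,1\rangle$. They are equal, so
\begin{equation*}
\langle S_uS_v1,1\rangle=\langle S_u\Pi S_v1,1\rangle+\langle S_u'\Pi'S_v'1,1\rangle \qquad\text{for all } u,v.
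\end{equation*}
The right-hand side is an array of finite rank, a contradiction. Hence $c_f=c_f'$ for all $f$. This gives $\pi H=\pi'H'$ and, with $f=1$, also $\pi=\pi'$. Substituting $T_f=(S_f-c_fI)/(1-\pi)$ expresses every $\langle T_u1,1\rangle$ in terms of identified quantities, so the laws of $(y_j)$ agree.

If the state is finite, then $(U_i)$ is itself a smooth state process with the finite state $s_{N_{i-1}+1}$. It thus has a second representation with $\pi'=0$.

It remains to check the example following the theorem. The density of $(s_0,s_1)$ with respect to the product of its marginals has squared norm $1/(1-\phi^2)$. Choose a bounded $f$ for which $\E[f(y_0)\mid s_0]$ is not constant. This bounded function is not a polynomial, so infinitely many of its orthonormal Hermite coefficients $a_j$ are nonzero. For $k\ge1$, we have $\mathrm{cov}(f(y_0),f(y_k))=\sum_{j\ge1}a_j^2\phi^{jk}$. The generating function of this sequence has infinitely many poles and so is not rational. By Kronecker's theorem, the Hankel matrix of the autocovariances has infinite rank, and hence so does the process. \qed

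\end{document}
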